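# An Arcsine Law for Relay Selection by Stable Matching: Interchangeable Users Can Starve in Turn

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** DSMU-MAB assigns relays by greedy stable matching on upper confidence bound (UCB) indices, and its simulations suggest that it is fair without any explicit rotation of priorities. We ask whether a user of this algorithm has a long-run throughput at all, and whether interchangeable users obtain the same one. For stationary, independent, bounded rewards, both answers are positive if equal means occur only between users with identical rows of means. In general both are negative. We give a fixed network, with Bernoulli rewards and exact ties among the means, in which the throughputs of two interchangeable users converge in distribution to $\zeta/3000$ and $(1-\zeta)/3000$, where $\zeta$ has the arcsine law. Almost surely, neither throughput converges and each has lower limit zero. The result holds for every exploration function $\alpha(\ln t)^\beta$ with $\alpha,\beta>0$. With exact maximum-weight matching, the same indices give deterministic limits on every network.

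**INDEX TERMS** Multi-user multi-armed bandit, stable matching, relay selection, fairness, sampling stability, arcsine law.

## I. INTRODUCTION

Sources in an underwater acoustic network must share relays whose quality they do not know. Li, Liu, Yan, Han and Guan [1] proposed DSMU-MAB for this task. Every user-relay pair keeps a UCB1 index [2], and back-off timers accept pairs in decreasing order of index. The result is a stable matching [3] obtained with one announcement per user.

The experiments in [1] show that users with the same reward statistics split the best relays almost evenly. The authors regard this fairness as inherent in the scheme. There are two reasons to expect it.

1) A pair that is played too often loses part of its exploration bonus and yields to its rivals.
2) In a single-user bandit, this feedback is known to make the shares of tied arms converge to equal constants [4], [5].

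In a matching, however, two users can both be served whichever of them chooses first. Their order then has no effect on their total service, so nothing pulls it back. We show that this order can follow a random walk and can decide the throughput of other users.

Our contributions are as follows.

- Suppose each user has distinct means, and two users tie at a relay only if their rows of means coincide. We prove that all shares converge almost surely and that such users share equally (Theorem 1).
- We construct a network with 47 users, 63 relays and tied means in which two interchangeable users divide their joint throughput according to the arcsine law (Theorem 2). This is the main result. Raising the exploration function to any power of $\ln t$ does not remove the effect.
- We show that exact maximum-weight matching has deterministic limits on every network (Proposition 1). The effect is therefore caused by the greedy matching rule.

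Section II reviews related work and Section III fixes the model. Sections IV and V prove the two theorems. Section VI compares the results with exact matching and with published simulations, and Section VII concludes.

## II. RELATED WORK

A bandit algorithm is called stable, following Lai and Wei [6], if each pull count is asymptotic in probability to a deterministic sequence. Kalvit and Zeevi [4] proved this for two-armed UCB1 and pointed out its relevance to fairness. Khamaru and Zhang [5] and Han, Khamaru and Zhang [7] treated many arms. Chen and Lu [8] showed that the counts of two tied arms fluctuate on the scale $T/\sqrt{\ln T}$. The linearization in our Lemma 6 follows their perturbation method.

Instability is known for Thompson sampling [4] and for minimax-optimal optimistic indices [9]. Chen and Lu [10] established a general trade-off between regret and the variability of the counts. They also showed that a sufficiently large polylogarithmic bonus makes this variability $o(T)$ on all single-user instances. Theorem 2 shows that these stability guarantees fail under greedy matching, on one fixed instance and with the same indices. We know of no earlier limit law for unstable UCB1 shares in a matching.

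Work on bandits in matching markets studies regret and fairness relative to stable benchmarks [11], [12], including markets with ties [13]. It does not determine the time shares that UCB selects among tied stable matchings.

Two further ideas are borrowed. Lemma 2 adapts the fluid argument used for longest-queue-first scheduling by Dimakis and Walrand [14]. The limit process in Lemma 5 is the follow-the-leader allocation of Mandelbaum [15].

## III. SYSTEM MODEL AND PROBLEM FORMULATION

There are $M$ users and $K\ge M$ relays. A *link* is a user-relay pair, and two links *meet* if they share an endpoint. Successive plays of link $e$ give i.i.d. rewards in $[0,1]$ with mean $\theta_e$, independently across links. Let $S_e(j)$ be the sum of its first $j$ centered rewards. Let $n_e(t)$ count its plays before slot $t$, and let $I_e(t)$ indicate a play in slot $t$.

After an initialization that plays every link once, the index is
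$$b_e(t)=\theta_e+\frac{S_e(n_e(t))}{n_e(t)}+\sqrt{\frac{f(t)}{n_e(t)}},\qquad f(t)=\alpha(\ln t)^\beta ,$$
where $\alpha,\beta>0$ are fixed. The choice in [1] is $f(t)=2\ln t$.

In each slot the algorithm scans the links by decreasing index, breaking ties in a fixed order. It accepts a link if both endpoints are still free. This is Algorithm 2 of [1]. It need not maximize the sum of the indices, and we do not use the regret bounds of [1]. The total reward of user $m$ in the first $T$ slots is $R_m(T)$, and its *throughput* is $R_m(T)/T$.

*Definition 1:* Two users are *symmetrical* if they have the same mean at every relay. They are *interchangeable* if some relabeling of users and relays exchanges them and preserves all reward distributions.

We use four classical facts [16]:

- the law of the iterated logarithm;
- Donsker's theorem;
- Lévy's theorem that the fraction $\zeta$ of $[0,1]$ on which a Brownian motion is positive satisfies $\mathbb P(\zeta\le x)=\frac2\pi\arcsin\sqrt x$;
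- the downward first-passage times of a Brownian motion with negative drift form a pure-jump subordinator with finite mean.

Since $\ln\ln t=o(f(t))$, the first fact gives, almost surely and for all links,
$$b_e(t)-\theta_e=(1+o(1))\sqrt{f(t)/n_e(t)}.\tag{1}$$

*Definition 2:* The *nominal matching* $\mu(t)$ is obtained by scanning the links by decreasing mean, using the algorithm's order among equal means. A slot is *regular* if the algorithm plays $\mu(t)$. We write $\lambda_e(t)$ for the largest mean of a link of $\mu(t)$ that meets or equals $e$.

## IV. FAIR SHARING AMONG SYMMETRICAL USERS

### A. TWO GENERAL LEMMAS

*Lemma 1:* Almost surely, the following holds for all large $t$ and all $\vartheta\ge0$. If a link of $\mu(t)$ with mean at least $\vartheta$ is not played, then some played link $e$ satisfies
$$b_e(t)\ge\lambda_e(t)>\theta_e,\qquad \lambda_e(t)\ge\vartheta .$$
Moreover, only $O(f(T))$ of the first $T$ slots are irregular.

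*Proof:* Let $\mu'$ consist of the nominal links with mean at least $\vartheta$. An unplayed link of $\mu'$ meets an accepted link. Let $e$ be the first accepted link outside $\mu'$ that meets $\mu'$. Let $e'$ be the first nominal link, in nominal order, that meets $e$.

Then $e'\in\mu'$, $\theta_{e'}=\lambda_e(t)$, and $e'$ precedes $e$ in nominal order. Both endpoints of $e'$ are free just before the algorithm accepts $e$, so $e$ precedes $e'$ in the algorithm's order. Hence $\theta_{e'}>\theta_e$, and $b_e(t)\ge b_{e'}(t)>\theta_{e'}$ by (1).

Now take $\vartheta=0$. By (1), each late irregular slot plays a link whose count is $O(f(t))$. This gives the last claim. ∎

Fix a sample path satisfying (1). A *fluid limit* is a locally uniform limit $x_e(\xi)$ of $n_e(\lceil\xi T\rceil)/T$ along a sequence of horizons. Every sequence has a subsequence with such a limit, and the limit is Lipschitz. For a set $H$ of links, put $x_H=\sum_{e\in H}x_e$.

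*Lemma 2:* Let the links of $H$ have equal means. Suppose that
$$x_{H'}(\xi')-x_{H'}(\xi)\ge\frac{|H'|}{|H|}\big(x_H(\xi')-x_H(\xi)\big)$$
whenever $H'$ is a nonempty proper subset whose indices exceed all other indices of $H$ throughout $[\xi T,\xi'T]$, for all large horizons in the sequence. Then $x_e=x_H/|H|$ for all $e\in H$.

*Proof:* Put $\underline x=\min_{e\in H}x_e$. Consider $\xi>0$ at which $\underline x$ and all $x_e$ are differentiable. Let $H'$ be the set of minimizers, so that $x_e'(\xi)=\underline x'(\xi)$ on $H'$. If $H'\ne H$, then (1) shows that $H'$ has the highest indices near $\xi$. In either case $\underline x'(\xi)\ge x_H'(\xi)/|H|$. Integration shows that the minimum is at least the average. ∎

### B. THE LIMITING SHARES

Partition the users into groups of symmetrical users. Scan the group-relay pairs by decreasing mean. Give a relay to a group if the relay is free and the group has fewer relays than members.

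*Theorem 1:* Suppose that every user has distinct means at distinct relays, and that two users have equal means at a relay only if they are symmetrical. If user $m$ belongs to a group of size $d$, then almost surely $n_{(m,k)}(T)/T\to1/d$ for each relay $k$ given to that group. All its other shares tend to zero.

*Proof:* Group-relay pairs with equal means share neither a group nor a relay. Thus in every regular slot the group holds the same relays $k_1,\dots,k_d$, listed by decreasing mean. Relay $k_j$ goes to the member with the largest index among the *eligible* members, namely those not holding $k_1,\dots,k_{j-1}$.

Assume the claim for $k_1,\dots,k_{j-1}$. In any fluid limit, each member is eligible at rate $(d-j+1)/d$. Every regular slot has exactly $d-j+1$ eligible members. Hence any set of $d'$ members contains an eligible member at rate at least $d'/d$. If these members have the highest indices at $k_j$, one of them then receives $k_j$. Lemmas 1 and 2 complete the induction. ∎

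## V. THE ARCSINE LAW FOR INTERCHANGEABLE USERS

### A. THE NETWORK

Table 1 defines a network with Bernoulli rewards. Here $i\in\{1,2\}$, and every unlisted link has mean zero. Exchanging the labels $i=1$ and $i=2$ preserves the network, so $v_1$ and $v_2$ are interchangeable.

**TABLE 1.** Links, written as (user, relay).

| Part | Mean | Links |
|---|---|---|
| Core | 0.9 | $Z=\{(z,r_1),(z,r_2)\}$ |
| Core | 0.9 | $G_i=\{(o_i,g_i),(a_i,g_i),(a_i',g_i),(u_i,g_i)\}$ |
| Core | 0.8, 0.7, 0.6, 0.5 | $(a_i,h_i),\ (a_i',h_i),\ (a_i',h_i'),\ (u_i,h_i')$, respectively |
| Core | 0.4 | $U_i=\{(u_i,r_0),(u_i,r_1),(u_i,r_2)\}$ |
| Outer | 0.9 | $W_i=\{(w_i,k_{i,j}):1\le j\le25\}$ |
| Outer | 0.35 | $(o_i,r_i)$, and $(c_{i,j},k_{i,j})$ for $1\le j\le16$ |
| Outer | 0.3 | $(o_i,p_i)$, and $(c_{i,j},q_i)$ for $1\le j\le16$ |
| Outer | 0.2 | $(y_i,p_i),\ (y_i,q_i)$ |
| Outer | 0.1 | $(v_i,q_i)$ |

*Theorem 2:* In this network, for every $\alpha,\beta>0$,
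$$\Big(\frac{R_{v_1}(T)}T,\frac{R_{v_2}(T)}T\Big)\Longrightarrow\frac{(\zeta,\,1-\zeta)}{3000},$$
where $\zeta$ has the arcsine law. Almost surely, every point $(x,1-x)/3000$ with $0\le x\le1$ is a limit point of this pair of throughputs.

We first describe the nominal matching. The five disjoint stars $Z,G_1,G_2,W_1,W_2$ are called *dice*. Each die selects its first link in the algorithm's order. Let $J_e(t)$ indicate that $e$ is selected, and let $\omega(t)$ be the joint outcome of the dice.

If $o_i$ does not win $g_i$, then $a_i,a_i',u_i$ occupy $g_i,h_i,h_i'$. If $o_i$ wins, then $a_i,a_i'$ occupy $h_i,h_i'$, and we say that $u_i$ *contends*. Write $C_i=J_{(o_i,g_i)}$ for this indicator.

Exactly two relays are left for contenders: $r_0$, and whichever of $r_1,r_2$ is not taken by $z$. A lone contender takes the one with the larger index. If both contend, the first of their four available links is accepted, and the other contender takes the remaining relay.

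A contender is thus always served. We will show that the three indices of each contender stay together, while the gap between the two contenders behaves like a random walk. The leader chooses without regard to the other's presence. The follower must rebalance its counts when it is alone, and the outer links detect this.

### B. TIME SCALES

For bounded sequences, write $\varphi\approx\psi$ if $T^{-1}\sum_{t\le T}(\varphi(t)-\psi(t))\to0$ in probability. The partial sums are then $o_P(T)$ uniformly over $t\le2T$. To apply Lemma 2 to such relations, we pass to subsequences along which they hold almost surely and take fluid limits path by path.

Put $f=f(T)$ and $\tau=T/f$. Let $s$ be uniform on $\{1,\dots,T\}$, independently of the rewards. For a constant $A\ge1$, the *window* consists of the $\lceil A\tau\rceil$ slots starting at $s$. We write $\langle\varphi\rangle$ for the average over the window.

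A bounded quantity is *negligible* if $\lim_{A\to\infty}\limsup_{T\to\infty}\mathbb E|\cdot|=0$. Averaging over $s$ shows that $\varphi\approx\psi$ whenever $\langle\varphi-\psi\rangle$ is negligible.

Consider a link whose state at slot $s$ satisfies $s/T\to\xi>0$, $n=n_e(s)\sim cT$ with $c>0$, and $S_e(n)=o(\sqrt{Tf})$. Suppose it has been played $j$ more times by a slot $t$ of the window. Since $tf'(t)/f(t)\to0$, Taylor expansion gives, uniformly in $j$ and $t$,
$$\sqrt{Tf}\,\big(b_e(t)-b_e(s)\big)=\frac{S_e(n+j)-S_e(n)}{c\sqrt\tau}-\frac{j}{2c^{3/2}\tau}+o_P(1).\tag{2}$$
In particular, a link with positive limiting share changes its index by $O_P((Tf)^{-1/2})$ within a window.

The next lemma controls the spread of tied indices. Fix $\varepsilon\in(0,1)$ and put $\rho(t)=(t/T)^{-3/2}\mathbf 1\{t\ge\varepsilon T\}$.

*Lemma 3:* Let the links of $H$ have equal means and satisfy $I_e\approx c>0$. Let $\tilde b(t)$ be their vector of indices minus its average, and let $I(t)=(I_e(t))_{e\in H}$. For $1\le B=o(f)$, put
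$$\delta=\frac B{\sqrt{Tf}},\qquad V=\sqrt{|\tilde b|^2+\delta^2},\qquad\gamma=\tilde b/V .$$
Then $\mathbb E[\rho(s)\,\gamma(s)\cdot I(s)]\le C_\varepsilon/B+o(1)$, with $C_\varepsilon$ independent of $B$.

*Proof:* As a function of the indices, $V$ has gradient $\gamma$ and Hessian of norm at most $1/\delta$. Put $\kappa=\sqrt f\,T^{-3/2}$. Uniformly over $\varepsilon T\le t\le T$,
$$b_e(t+1)-b_e(t)=I_e(t)\Big[\frac{X_e(t)-\theta_e}{n_e(t)+1}-\frac{\kappa\rho(t)}{2c^{3/2}}\Big]+o_P(\kappa),$$
where $X_e(t)$ is the new reward. With probability tending to one, all these increments are bounded by a constant times $1/T$.

Sum the Taylor bound for $V(t+1)-V(t)$ and use $V\ge0$:
$$\frac{\kappa}{2c^{3/2}}\sum_{t\le T}\rho(t)\,\gamma(t)\cdot I(t)\le V(\lceil\varepsilon T\rceil)+\mathcal M_T+\frac{C}{T\delta}+o_P(\kappa T).$$
Here $\mathcal M_T$ is the martingale formed by the centered rewards. Stopped when some count is below $c\varepsilon T/2$, it has variance $O(1/T)$. Hence $\mathcal M_T=o_P(\kappa T)$.

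By (1) and $B=o(f)$, also $V(\lceil\varepsilon T\rceil)=o_P(\kappa T)$. Finally, $1/(T\delta)=\kappa T/B$. Divide by $\kappa T$. The left side is then bounded, so we may take expectations. ∎

Exploration of inferior links couples the parts of the network. We show next that it leaves most windows untouched.

*Lemma 4:* Let $N_\vartheta$ count the slots in $[\varepsilon T,2T]$ in which some nominal link of mean at least $\vartheta$ is not played. Then $N_{0.9}=o_P(f)$. If every outcome of the dice has a positive limiting frequency, then also $N_{0.4}=o_P(f)$. In each case, for fixed $A$, the window contains no such slot with probability tending to one.

*Proof:* For these two values of $\vartheta$, the quantity $\max(\lambda_e(t),\vartheta)$ is a function $\Lambda_e(\omega(t))$ of the dice. It is constant when $\vartheta=0.9$. By Lemma 1, each counted slot has an outcome $\omega$ and a played link $e$ with $b_e\ge\Lambda_e(\omega)>\theta_e$.

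Fix such a pair $(e,\omega)$ and put $\Delta=\Lambda_e(\omega)-\theta_e$. By (1), its counted slots have $n_e\le(1+o(1))f/\Delta^2$.

All but $O(\sqrt T)$ slots up to $T$ are regular and use only links already played $\sqrt T$ times. Choose such a slot $t_0\in[\varepsilon T/2,\varepsilon T]$. When $\vartheta=0.4$, require also that its outcome is $\omega$, which is possible with probability tending to one.

At $t_0$, the link $e$ meets or equals a played link whose index is at least $b_e(t_0)$. That index is at most $\Lambda_e(\omega)+o(1)$. Hence (1) gives $n_e(t_0)\ge(1-o(1))f/\Delta^2$. Each counted slot of the pair increases $n_e$, so there are only $o(f)$ of them.

The window meets a counted slot or starts before $\varepsilon T$ with probability at most $\varepsilon+\mathbb E\min(1,\lceil A\tau\rceil N_\vartheta/T)+o(1)$. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

### C. DECORRELATION OF THE DICE

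The *isolated copy* of a die starts from its actual state at slot $s$. It then plays its selected link in every slot, using the die's unused rewards. Let $\tilde J_e$ be its selection indicators. Given $s$ and the past, the five copies are independent.

*Lemma 5:* Let $D$ be a die with $d$ links.

(a) Its centered index vector satisfies $|\tilde b(s)|=O_P((Tf)^{-1/2})$.

(b) Let $\varphi(t)\in[0,1]$ be conditionally independent of the unused rewards of $D$, given $s$ and the past. Then $\langle\varphi(\tilde J_e-1/d)\rangle$ is negligible for every $e\in D$.

*Proof:* Lemmas 1 and 2 give $I_e\approx1/d$. In regular slots, $\gamma\cdot I=\max_e\gamma_e\ge|\gamma|/d$, because the coordinates of $\gamma$ sum to zero. Also $|\gamma|\ge1/\sqrt2$ when $|\tilde b|\ge\delta$. Lemma 3 with constant $B$ therefore proves (a).

For (b), condition on $s$, the past and $\varphi$. Outside an event of arbitrarily small probability, we have $s\ge\varepsilon T$, the hypotheses of (2) hold, and the indices lie within $B/\sqrt{Tf}$ of their minimum. It suffices to treat a deterministic sequence of such states and to obtain a bound that tends to zero as $A\to\infty$, uniformly for fixed $B$.

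*The limit process.* Pass to a subsequence on which $s/T$ and the rescaled initial offsets converge. Subtract the initial minimum from the indices, multiply by $\sqrt{Tf}$, and measure plays in units of $\tau$. By (2) and Donsker's theorem, the indices converge to
$$Y_e(\ell)=Y_e(0)+\frac{\sigma}{c}\,\mathcal B_e(\ell)-\frac{\ell}{2c^{3/2}},\qquad 0\le Y_e(0)\le B .$$
Here the $\mathcal B_e$ are independent Brownian motions, $\sigma^2=0.09$, and $c\le1/2$ is the limit of $n_e(s)/T$. By Skorokhod representation, we may take the convergence to be almost sure and locally uniform.

Let $\ell_e(\xi)$ be any subsequential limit of the rescaled numbers of plays in the first $\xi\tau$ slots. Then $\sum_e\ell_e(\xi)=\xi$. Moreover, $\ell_e$ is locally constant wherever $Y_e(\ell_e)$ is not maximal. For $x\ge0$, define
$$\Gamma_e(x)=\inf\{\ell:Y_e(\ell)<-x\},\qquad\Gamma=\sum_e\Gamma_e .$$

If $\ell_e(\xi)>\Gamma_e(x)$, then $e$ has advanced while its value was below $-x$. All other values were then below $-x$ too, so $\ell_{e'}(\xi)\ge\Gamma_{e'}(x)$ for every $e'$. Comparing sums gives
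$$\ell_e(\Gamma(x))=\Gamma_e(x)\quad\text{for all }e\text{ and }x.$$

The processes $\Gamma_e-\Gamma_e(0)$ are i.i.d. pure-jump subordinators, independent of the values $\Gamma_e(0)$. The jump intervals of $\Gamma$ thus cover $[\Gamma(0),\infty)$ up to a null set. On each interval, only the link responsible for the jump advances. Given $\Gamma$, these links are independent and uniform on $D$, by the marking theorem for Poisson processes.

*The estimate.* On $[\Gamma(0),\infty)$ the limit is therefore unique, and $\ell_e'\in\{0,1\}$ almost everywhere. The rescaled indicators $\tilde J_e$ converge weakly to $\ell_e'$ there. Weak convergence of $[0,1]$-valued functions to a $\{0,1\}$-valued function implies local convergence in $L^1$. We may thus replace $\tilde J_e$ by $\ell_e'$ on this range, uniformly in $\varphi$.

Let $m_A$ be the longest part of a jump interval inside $[0,A]$. Given $\Gamma$, the integrals of $\varphi(\ell_e'-1/d)$ over these parts are independent and centered. Their variances sum to at most $Am_A$. Consequently
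$$\limsup_T\mathbb E\big|\langle\varphi(\tilde J_e-1/d)\rangle\big|\le\frac{\mathbb E\,\Gamma(0)}A+\mathbb E\sqrt{m_A/A}.$$
The first term is at most $2dB/A$. The second tends to zero by the strong law for a subordinator with finite mean. This convergence is uniform in $c$, because Brownian scaling changes the jump intervals only by the factor $4\sigma^2c\le1$. ∎

By Lemma 4, the dice agree with their isolated copies throughout the window, with probability tending to one. Applying Lemma 5 to one die at a time shows that
$$\big\langle\mathbf 1\{\omega(t)=\omega\}\big\rangle-\prod_D|D|^{-1}\quad\text{is negligible for every outcome }\omega.\tag{3}$$
In particular, the second assertion of Lemma 4 now applies.

### D. THE ORDER OF THE CONTENDERS

Put $\hat S_e(t)=S_e(\lfloor t/4\rfloor)$ on $G_i$ and $\hat S_e(t)=S_e(\lfloor t/12\rfloor)$ on $U_i$. Define
$$L_i=4\sum_{e\in U_i}\hat S_e-\sqrt3\Big(4\hat S_{(o_i,g_i)}-\sum_{e\in G_i}\hat S_e\Big),\qquad L=L_1-L_2 .$$
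The process $L$ has independent increments. Under diffusive scaling it converges to a nondegenerate Brownian motion.

*Lemma 6:* For every $e\in U_i$, we have $I_e\approx1/12$ and
$$s\,\big(b_e(s)-0.4\big)=\sqrt{12sf(s)}+L_i(s)+o_P(\sqrt T).\tag{4}$$

*Proof:* *Shares.* By (3), the set $U_i$ is used at rate $1/4$. For each $j\in\{1,2\}$, user $u_i$ contends alone with $r_j$ available at rate $3/32$. Both users contend with $r_j$ available at rate $1/32$.

A link with the highest index in $U_i$ is therefore used at rate at least $3/32>1/12$. Any two of the three relays include an available one, so the two highest links are used at rate at least $3/16>1/6$. Lemma 2 gives $I_e\approx1/12$.

*Spread.* Apply Lemma 3 to $U_i$ with $B=f^{1/4}$, and write $\gamma_j$ for the coordinate of $r_j$. In a regular slot in which $z$ leaves $r_j$, we have $\gamma\cdot I\ge\Psi(\gamma,\omega)$, where
$$\Psi=\begin{cases}\max(\gamma_0,\gamma_j)&\text{if }u_i\text{ contends alone},\\ \min(\gamma_0,\gamma_j)&\text{if both contend},\\0&\text{if }u_i\text{ does not contend.}\end{cases}$$
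Put $Q=|\gamma_0-\gamma_1|+|\gamma_0-\gamma_2|$. Since the coordinates sum to zero, $\gamma_0\ge-Q/3$ and $|\gamma|\le Q$. The average of $\Psi$ over uniform dice is thus
$$\sum_{j=1}^2\Big[\frac{\gamma_0+\gamma_j}{16}+\frac{|\gamma_0-\gamma_j|}{32}\Big]=\frac{\gamma_0}{16}+\frac Q{32}\ge\frac{|\gamma|}{96}.$$

Replacing the value of $\rho\Psi$ at $s$ by its window average changes its expectation by $o(1)$. By (2), the indices move by $o_P(\delta)$ in the window, so $\gamma$ moves by $o_P(1)$. Lemma 3 and (3) therefore give $\mathbb E[\rho(s)|\gamma(s)|]\to0$. As $\varepsilon$ is arbitrary, $|\tilde b(s)|=o_P(\delta)=o_P(T^{-1/2})$.

*Linearization.* On $G_i$ or $U_i$, write $n_e(s)=cs(1+\eta_e)$, with $c=1/4$ or $1/12$, respectively. Since $\eta_e=o_P(1)$, Donsker's theorem gives $S_e(n_e(s))=\hat S_e(s)+o_P(\sqrt T)$. Thus
$$s(b_e-\theta_e)=\hat S_e/c+\sqrt{sf(s)/c}\,(1+\eta_e)^{-1/2}+o_P(\sqrt T).\tag{5}$$
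Within either star, the left sides agree up to $o_P(\sqrt T)$. Hence the differences of the $\eta_e$ are $O_P(f^{-1/2})$.

By Lemma 1, the average of $\eta_e$ over $G_i$ is $O_P(f/T)$. Its average over $U_i$ is $\eta_{(o_i,g_i)}+O_P(f/T)$. So every $\eta_e$ is $O_P(f^{-1/2})$, and we may replace $(1+\eta_e)^{-1/2}$ by $1-\eta_e/2$ in (5).

Comparing (5) for $(o_i,g_i)$ with its average over $G_i$ yields
$$\sqrt{sf(s)}\;\eta_{(o_i,g_i)}=4\hat S_{(o_i,g_i)}-\sum_{e\in G_i}\hat S_e+o_P(\sqrt T).$$
Averaging (5) over $U_i$ now gives (4). ∎

Put $\chi_1(t)=\mathbf 1\{L(t)>0\}$ and $\chi_2=1-\chi_1$. We will use the implication
$$\varphi\approx\psi\quad\Longrightarrow\quad\chi_i\varphi\approx\chi_i\psi.\tag{6}$$
To prove it, divide $[1,T]$ into $N$ equal blocks. A block on which $\chi_i$ is constant contributes $o_P(T)$ to the difference. By Donsker's theorem, the expected fraction of other blocks vanishes as $T\to\infty$ and then $N\to\infty$.

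*Lemma 7:* (a) For $i,j\in\{1,2\}$,
$$I_{(u_i,r_j)}(1-C_{3-i})\approx\frac{7-\chi_i}{96}.$$

(b) If an indicator $\varphi(t)$ is determined by the core links in $\mu(t)$, then $\varphi J_e\approx\varphi/25$ for every $e\in W_1\cup W_2$.

*Proof:* (a) The variable $L(s)/\sqrt T$ has a limiting law without an atom at zero. By (4), the gap between the indices of $U_1$ and $U_2$ is therefore of order $T^{-1/2}$. By (2), they move by only $O_P((Tf)^{-1/2})$ within the window. With probability tending to one, $\chi_1$ is constant on the window, and $\chi_i(s)=1$ implies that all indices of $U_i$ exceed those of $U_{3-i}$ throughout it.

Construct a copy of $U_i$ from the isolated copies of $Z$ and $G_i$. Whenever the latter selects $o_i$, let $u_i$ play the first of its two available links. This process does not use the unused rewards of $G_{3-i}$. By Lemma 4, it agrees with the actual process on the window when $\chi_i(s)=1$, outside an event of vanishing probability.

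Apply Lemma 5(b) to the copy and then multiply by $\chi_i(s)$. Together with Lemma 6 and (6), this gives
$$\chi_iI_{(u_i,r_j)}C_{3-i}\approx\tfrac14\chi_iI_{(u_i,r_j)}\approx\chi_i/48 .$$

Both users contend with $r_j$ available at rate $1/32$, and in a regular slot exactly one of them then takes $r_j$. By (6) and the last display for the other user,
$$\chi_{3-i}I_{(u_i,r_j)}C_{3-i}\approx\chi_{3-i}\big(\tfrac1{32}-\tfrac1{48}\big)=\chi_{3-i}/96 .$$
Adding gives $I_{(u_i,r_j)}C_{3-i}\approx(1+\chi_i)/96$. Subtract this from $I_{(u_i,r_j)}\approx8/96$.

(b) From slot $s$, run the nominal rule on the core links alone. This copy uses no rewards of $W_1$ or $W_2$. By Lemma 4, it agrees with the actual core throughout the window with probability tending to one. Apply Lemma 5(b). ∎

### E. PROOF OF THEOREM 2

By Lemma 1, irregular slots can be ignored.

User $o_i$ takes $r_i$ exactly when it loses $g_i$ and neither $z$ nor $u_{3-i}$ takes $r_i$. By (3) and Lemma 7(a),
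$$I_{(o_i,r_i)}\approx\frac38-\frac{7-\chi_{3-i}}{96}=\frac{30-\chi_i}{96}.\tag{7}$$

Let $F_i$ and $F_i'$ indicate that $p_i$ and $q_i$, respectively, are available to $y_i$ in the nominal scan. Relay $p_i$ is available exactly when $o_i$ holds $g_i$ or $r_i$, an event determined by the core. Relay $q_i$ is available exactly when $w_i$ selects one of its last nine relays. Hence (3), (7) and Lemma 7(b) give
$$F_i\approx\pi_i:=\frac{54-\chi_i}{96},\qquad F_i'\approx\frac9{25},\qquad F_iF_i'\approx\frac9{25}\pi_i .$$

User $y_i$ therefore uses its two links of mean 0.2 at total rate $2\nu_i$, where
$$\nu_i=\frac12\Big(\frac9{25}+\frac{16}{25}\pi_i\Big)=\frac9{25}-\frac{\chi_i}{300}.$$
The link with the larger index is used whenever its relay is available. This occurs at rate $\pi_i$ or $9/25$, and both are at least $\nu_i$. Lemma 2 gives $I_{(y_i,q_i)}\approx\nu_i$.

User $v_i$ receives $q_i$ whenever it is available and $y_i$ leaves it. Thus
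$$I_{(v_i,q_i)}\approx\frac9{25}-\nu_i=\frac{\chi_i}{300}.$$
This is the only link of $v_i$ with nonzero reward. Putting $\zeta_T=T^{-1}\sum_{t\le T}\chi_1(t)$, we obtain
$$\Big(\frac{R_{v_1}(T)}T,\frac{R_{v_2}(T)}T\Big)=\frac{(\zeta_T,1-\zeta_T)}{3000}+o_P(1).\tag{8}$$
The theorems of Donsker and Lévy give $\zeta_T\Rightarrow\zeta$, which proves the first assertion.

For the second, choose deterministic horizons $T_j$. Let $\zeta_j'$ be the fraction of slots $t\in(T_{j-1},T_j]$ with $L(t)>L(T_{j-1})$. For fixed $T_{j-1}$, the difference $\zeta_{T_j}-\zeta_j'$ tends to zero in probability as $T_j\to\infty$. If the horizons grow fast enough, this difference and the error in (8) both tend to zero almost surely along them.

The $\zeta_j'$ are independent and converge in law to $\zeta$. By the second Borel-Cantelli lemma, they almost surely visit every open subinterval of $[0,1]$ with rational endpoints infinitely often. ∎

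## VI. PERFORMANCE EVALUATION

### A. COMPARISON WITH EXACT MATCHING

The centralized benchmark in [1] plays a matching that covers all users and maximizes the sum of the indices. Let $P^*$ be the convex hull of the incidence vectors of the user-covering matchings with maximum total mean. Let $x^*$ be the unique maximizer on $P^*$ of the strictly concave function $\Phi(x)=\sum_e\sqrt{x_e}$.

*Proposition 1:* Under this rule, $n(T)/T\to x^*$ almost surely on every network of Section III. Interchangeable users have equal limiting throughputs.

*Proof:* By (1), a suboptimal matching played at a late slot contains a link with count $O(f(t))$. Hence all limit points of $n(T)/T$ lie in $P^*$.

The played matching has total index at least that of $x^*$ and total mean at most that of $x^*$. By (1) and the Cauchy-Schwarz inequality,
$$\sum_e\frac{I_e(t)}{\sqrt{n_e(t)}}\ge(1-o(1))\sum_e\frac{x_e^*}{\sqrt{n_e(t)}}\ge(1-o(1))\frac{\Phi(x^*)^2}{\Phi(n(t))}.$$
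The counts of played links tend to infinity, so the left side equals $(2+o(1))[\Phi(n(t+1))-\Phi(n(t))]$. Thus $\Phi(n(t))^2$ grows by at least $(1-o(1))\Phi(x^*)^2$ per slot.

Every limit point therefore maximizes $\Phi$ on $P^*$ and equals $x^*$. By uniqueness, $x^*$ is invariant under the symmetries of the network. ∎

### B. COMPARISON WITH PUBLISHED COUNTS

The asymmetrical example of [1], with three users and nine relays, satisfies Theorem 1. The theorem gives users 1 and 2 half of each of relays 1 and 2, and gives relay 7 to user 3. After $10^5$ slots, Table 6 of [1] reports the counts $(50007,47440)$, $(49460,47972)$ and $97216$, in line with these limits.

### C. SIZE OF THE EFFECT

In Theorem 2, one of the two users obtains more than 90% of their joint throughput with limiting probability $\frac4\pi\arcsin\sqrt{0.1}$, which is about $0.41$. Also $n_{(v_1,q_1)}(T)/T\Rightarrow\zeta/300$. This count is therefore unstable in the sense of [6], and its standard deviation is of order $T$.

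A smaller network already fails to converge. Keep the core and the links $(o_i,r_i)$, give $(v_i,r_i)$ mean 0.1, and add two relays with zero rewards, so that $M=K=11$. The arguments of Sections V-B to V-D still apply. User $v_i$ receives $r_i$ when $u_i$ contends alone and leaves it free, at rate $(9-(7-\chi_i))/96$. The two throughputs converge in law to $(2+\zeta,\,3-\zeta)/960$.

These statements are asymptotic and rely on exact ties. The two index scales in the proof differ only by a factor $\sqrt{f(T)}$, and we make no claim about practical horizons.

## VII. CONCLUSIONS

DSMU-MAB shares relays equally among symmetrical users when theirs are the only ties. With more general ties, a user need not have a long-run throughput. We exhibited two interchangeable users that divide their joint throughput by the arcsine law and are each starved along a sequence of horizons. Polylogarithmic exploration does not prevent this, whereas exact maximum-weight matching does.

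The two users in Theorem 2 are exchanged by a symmetry that also permutes relays. Whether users with identical reward distributions at every relay are always treated equally, when other ties are present and rewards are noisy, is not settled here.
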